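# On interleaving in {P,T,A}-Time Petri nets: tropical convexity and exact convexity tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boucheneb and Barkaoui proved that, in the contracted state class graph (CSCG) of a safe P-Time or A-Time Petri net, the interleavings of a set of firable, non-conflicting transitions reach state classes whose union is convex. This fails for T-Time Petri nets, and it fails in the ordinary state class graph (SCG). This paper extends their theorem to the three models and to both graphs. It considers partially ordered sets of firings in which firings sharing a place are ordered and no token or arc dies.

If no timer can be stopped by either of two concurrent firings, the union is closed under coordinatewise maximum and has a description of polynomial size. It is then convex if and only if each row of its enclosing difference bound matrix is attained by a single interleaving. A dual statement holds in the CSCG if no timer can be started by either of two concurrent firings. Under either hypothesis, the criterion is decided in polynomial time for a set of firable transitions. For processes of T-Time Petri nets whose underlying net is safe, deciding convexity in the CSCG is polynomial for free-choice nets, equivalent to mean-payoff games for asymmetric-choice nets, and $\Pi_2^p$-complete in general.

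## 1 Introduction

Time Petri nets model concurrent systems whose actions are subject to delays and deadlines. The time intervals may label places (P-TPN), transitions (T-TPN) or arcs (A-TPN). Under the strong semantics, which is used here, a transition that can fire must fire or be disabled by its deadline.

Reachability analysis for these models usually builds the state class graph (SCG) [5] or its contraction (CSCG) [11]. The time domain of a class is stored as a difference bound matrix (DBM). Different orders of the same concurrent firings generally give different classes, which is a major source of state explosion. These classes can be merged without loss when their union is *convex*, that is, representable by one DBM.

In [4], Ben Salah, Bozga and Maler showed that such unions are convex for networks of timed automata. Govind, Herbreteau, Srivathsan and Walukiewicz [12] compute them for arbitrary sequences by means of local time. In [8], Boucheneb and Barkaoui proved convexity in the CSCG of P-TPN and A-TPN, for a set of firable transitions that are not in conflict. They also showed that it can fail in the SCG, and it can fail for T-TPN [7]. Later work on T-TPN gives sufficient conditions for convexity [9, 10]. To our knowledge, neither an exact test that avoids enumerating the interleavings nor the complexity of the question was known.

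This paper treats the three models together, as nets with timers. It considers posets of firings in which firings sharing a place are ordered and no token or arc dies. Two patterns can destroy convexity in the CSCG. In a *split*, a timer is stopped by the earliest of several concurrent firings. In a *join*, a timer is started by the latest of several concurrent firings. The results are as follows.

- Without splits, the union is tropically convex in both graphs: it is closed under translation and coordinatewise maximum. It has a description of polynomial size, although it may need $m!$ DBMs for $m$ firings. A condition on DBM rows is necessary and sufficient for its convexity. Without joins, the dual holds in the CSCG (Theorem 1). Safe P-TPN and A-TPN have neither pattern, which gives back Theorems 1 and 2 of [8].
- In these two cases, the condition is decided in polynomial time for a set of firable transitions. For arbitrary posets it is decided in polynomial time with an oracle for mean-payoff games. No oracle is needed for safe P-TPN and A-TPN (Theorem 2).
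- For processes of T-TPN whose underlying net is safe, convexity in the CSCG is polynomial for free-choice nets and equivalent to mean-payoff games for asymmetric-choice nets (Theorem 3). When both patterns are allowed, it is $\Pi_2^p$-complete, even for a set of firable transitions (Theorem 4).

Several ingredients are borrowed. The firing condition of Proposition 2 adapts the valid timings of Aura and Lilius [3], who also studied the free-choice case. The case with neither splits nor joins is, in substance, the argument of [4, 12], and is not claimed as new. Tropical polyhedra were used as symbolic states of timed automata in [14, 1], and Lemma 1 rests on the known description of a DBM by tropical generators. The algorithms use ideas of Knuth [13] and of McMillan and Dill [15].

Section 2 presents the common model and proves Theorems 1 and 2. Section 3 is devoted to T-TPN. Section 4 concludes.

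## 2 {P,T,A}-Time Petri Nets

### 2.1 Definition and behavior

A *net with timers* is a Petri net $(P,T,Pre,Post,M_0)$, with $Pre(t),Post(t),M_0\in\mathbb N^P$, together with a finite set $C$ of timers.

1. Each timer $c$ has a nonzero demand $Dem(c)\in\mathbb N^P$ and an interval $[l_c,u_c]$, where $0\le l_c\le u_c\le\infty$ and $l_c$ is finite. It is *active* at a marking $M$ if $Dem(c)\le M$.
2. Each transition $t$ has a nonempty set $Tm(t)\subseteq C$, with $Dem(c)\le Pre(t)$ for all $c\in Tm(t)$.

A state consists of a marking $M$, a set $R$ of active timers called *running*, and an expiry date $x_c$ for each $c\in R$. Transition $t$ can fire at date $\tau$ if
$$Pre(t)\le M,\qquad Tm(t)\subseteq R,\qquad x_c=\tau\ \ (c\in Tm(t)),\qquad \tau\le x_c\ \ (c\in R).$$
The new marking is $M'=M-Pre(t)+Post(t)$. A running timer keeps its date if it is active at $M-Pre(t)$, and stops otherwise. A timer that is active at $M'$ but not at $M-Pre(t)$ starts, with any date in $\tau+[l_c,u_c]$. Successive firing dates are therefore nondecreasing.

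The three models, with nonempty presets, are obtained as follows.

| Model | Timers | Demand | $Tm(t)$ |
|---|---|---|---|
| safe P-TPN | places $p$ | one token in $p$ | input places of $t$ |
| safe A-TPN | input arcs $(p,t')$ | one token in $p$ | input arcs of $t$ |
| T-TPN | transitions $t'$ | $Pre(t')$ | $\{t\}$ |

A T-TPN need not be safe or bounded in this section. If it is unsafe, we give each transition a private marked self-loop place, which yields the usual single-server semantics [5]. Tokens that are already dead are removed from the marking, and arcs that are already dead are left out of $R$. As in the theorems of [8], the sequences considered do not contain the transition $Err$ that kills tokens or arcs.

### 2.2 The SCG and CSCG of {P,T,A}-TPN

A *zone* is a nonempty subset of $\mathbb R^V$ defined by atomic constraints $x_i-x_j\le k$. Its canonical DBM has entries $d_{ij}=\sup(x_i-x_j)$. All DBMs below are canonical, and "convex" means "is a zone". Rational constants are scaled to integers and written in binary. We use three facts.

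**(Z1)** A zone is closed under translation (adding one constant to all coordinates), coordinatewise minimum and coordinatewise maximum. Its projections are zones. Consistency, DBMs and projections are computable in polynomial time.

**(Z2)** Suppose a zone is defined on $N$ variables by integer constants of absolute value at most $\kappa$. Then its finite entries are integers of absolute value at most $N\kappa$, and it has an integer point whose coordinates differ by at most $N\kappa$.

**(Z3)** Fix $i\in V$, $J\subseteq V$ and reals $r_j$. The zone has a point with $x_i-x_j\ge r_j$ for all $j\in J$ if and only if $r_j\le d_{ij}$ for all $j\in J$.

The first two are standard. In (Z3), necessity is clear. For sufficiency, a simple cycle of the constraint graph uses at most one of the added constraints. If it uses the one indexed by $j$, its weight is at least $d_{ij}-r_j\ge0$. So there is no negative cycle.

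An SCG class consists of $M$, $R$ and a zone over the dates $x_c$ and one more variable $x_0$, the date of the last firing. The usual delays are the differences $x_c-x_0$. In the initial class, all active timers run and $x_c-x_0\in[l_c,u_c]$. Eliminating $x_0$ gives a CSCG class $\beta=(M,R,D)$.

For a nonempty sequence $\omega$, let $succ(\beta,\omega)$ be the set of date vectors reached by firing $\omega$ from the points of $D$. Let $succ^0(\beta,\omega)$ be the corresponding set in which the last firing date is kept as $x_0$. Each is empty or a zone. They are the domains given by the CSCG and SCG firing rules of [5, 8, 11]. The successors of an SCG class depend only on its contraction, so we always start from a CSCG class.

### 2.3 Interleaving in the state class graphs

An *admissible poset* from $\beta=(M,R,D)$ is a finite nonempty poset $E$ of *events*, labelled by transitions, such that:

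- **(E1)** any two events adjacent to a common place are comparable;
- **(E2)** some linear extension of $E$ can be fired from $(M,R)$ when dates are ignored.

Let $\Omega(E)$ be the set of linear extensions, or *interleavings*, of $E$. We study
$$U=\bigcup_{\omega\in\Omega(E)}succ(\beta,\omega),\qquad U^0=\bigcup_{\omega\in\Omega(E)}succ^0(\beta,\omega).$$
The *hull* of a nonempty union is the smallest zone that contains it. Its DBM is the entrywise maximum of the DBMs of the nonempty members.

A *step* is an admissible antichain whose transitions are each firable from $\beta$. In a safe net, this is exactly the hypothesis of [8]. To see this, let $t_1,\dots,t_m$ be firable from $\beta$ and have disjoint presets. For each $f$, the zone $D$ has a nonnegative point that vanishes on $Tm(t_f)$. Their minimum is a point
$$x^*\in D,\qquad x^*\ge0,\qquad x^*_c=0\ \text{ for all } c\in Tm(t_1)\cup\dots\cup Tm(t_m).\tag{2.1}$$
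From $x^*$, the transitions can all fire at date $0$, in any order. Safety then prevents an output place of one from being an input or output place of another, so (E1) holds. The same point shows that $U\ne\emptyset$ for every step.

We first show how far from convex the union can be.

**Proposition 1.** *For every $m$, some safe conflict-free T-TPN with $O(m^2)$ nodes has a step of $m$ transitions, from its initial class, for which $U$ is not a union of fewer than $m!$ zones.*

**Proof.** Take $t_1,\dots,t_m$, each with interval $[0,1]$ and its own marked input place. Using private places, let $t_i$ enable a transition $o_i$, and let $t_i$ and $t_j$ together enable a transition $o_{ij}$. Give these new transitions the interval $[1,1]$. Then
$$U=\{x:\ |x_i-x_j|\le1\ \text{ and }\ x_{ij}=\max(x_i,x_j)\ \text{ for all } i<j\}.$$
Choose a point of $U$ for each strict ordering of $x_1,\dots,x_m$. Any two chosen points order some pair $i,j$ differently, so their midpoint has $x_{ij}>\max(x_i,x_j)$. Hence no zone inside $U$ contains both. ∎

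To describe the union in general, we name the successive activations of a timer in a way that does not depend on the interleaving.

By (E1), the events adjacent to a place $p$ form a chain. Record the initial number of tokens in $p$, and then, for each event of the chain, the number after consumption and the number after production. This list is the same for all interleavings. If $Dem(c)(p)>0$, a *period* of $(c,p)$ is a maximal block of consecutive entries that are at least $Dem(c)(p)$. Unless it begins the list, a period is *opened* by the production of an event. Unless it ends the list, it is *closed* by the consumption of an event.

An *instance* $\iota$ of $c$ is a choice of one period for each such place $p$. We write $A(\iota)$ for its set of openers and $B(\iota)$ for its set of closers, and we require that $b\not\le a$ for all $a\in A(\iota)$ and $b\in B(\iota)$. The instance is *initial* if $A(\iota)=\emptyset$ and *final* if $B(\iota)=\emptyset$. An initial instance of a timer outside $R$ is *dead*.

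An instance is *current* at a down-set $F\subseteq E$ if $A(\iota)\subseteq F$ and $B(\iota)\cap F=\emptyset$. After the events of $F$, each active timer has exactly one current instance, and the other timers have none. An instance *occurs* in $\omega$ if all its openers precede all its closers in $\omega$.

A timer stays active exactly as long as each of its places stays in one period. Hence the running timers along $\omega$ correspond to the occurring instances that are not dead. Each runs from its last opener, or from the beginning, until its first closer, or until the end.

If $c\in Tm(e)$, every place demanded by $c$ is an input of $e$. So the instance of $c$ that is current when $e$ fires does not depend on $\omega$. We call it $\iota(e,c)$. By (E2), it is not dead. Consequently, when dates are ignored, every interleaving can be fired, and all of them end with the same marking and the same running timers.

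**Proposition 2.** *Take a variable $y_e$ for each event, a variable $x_\iota$ for each instance that is not dead, and a variable $x_0$. Let $\Phi$ be the conjunction of the following constraints.*

- **(F1)** *The vector of initial instances lies in $D$; $y_e\le y_f$ whenever $e<f$; and $y_e\le x_0$ for all $e$.*
- **(F2)** *$x_{\iota(e,c)}=y_e$ for all $e$ and all $c\in Tm(e)$.*
- **(F3)** *For each non-initial instance $\iota$ of a timer $c$,*
$$\max_{a\in A(\iota)}y_a+l_c\ \le\ x_\iota\ \le\ \max_{a\in A(\iota)}y_a+u_c .$$
- **(F4)** *$\min_{b\in B(\iota)}y_b\le x_\iota$ if $\iota$ is not final, and $x_0\le x_\iota$ if $\iota$ is final.*

*Let $\Phi^0$ be $\Phi$ together with*

- **(F5)** *$x_0\le\max_{e\in E}y_e$.*

*Then $U$ is the projection of the solutions of $\Phi$ on the final instances, and $U^0$ is the projection of the solutions of $\Phi^0$ on the final instances and $x_0$.*

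**Proof.** Take a run along $\omega\in\Omega(E)$. Let $y_e$ be the firing dates and $x_0$ the last of them. For each occurring instance, let $x_\iota$ be its expiry date. Then (F1), (F2) and (F5) hold. For an occurring instance, the last opener fires at $\max_{A(\iota)}y_a$, which gives (F3). Its first closer fires while it is running, and a timer running at the end expires no earlier than $x_0$. This gives (F4).

If $\iota$ does not occur, some closer precedes some opener, so $\min_{B(\iota)}y_b\le\max_{A(\iota)}y_a$. The value $x_\iota=\max_{A(\iota)}y_a+l_c$ satisfies (F3) and (F4), which are the only constraints on this variable.

Conversely, take a solution of $\Phi$. Sort the events by $y_e$, breaking ties by a fixed linear extension. By (F1), the result is some $\omega\in\Omega(E)$. Start from the point of $D$ given by (F1), and fire each $e$ at date $y_e$. When an instance starts, give it the date $x_\iota$, which (F3) allows.

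Suppose $e$ fires while $\iota$ is running. If $\iota$ is final, then $y_e\le x_0\le x_\iota$. Otherwise $e$ comes no later than the first closer of $\iota$, so $y_e\le\min_{B(\iota)}y_b\le x_\iota$. With (F2), this is the firing condition of $e$. Finally, (F1) and (F5) together say that $x_0$ is the last firing date. ∎

A *split* is an instance whose set of closers has two distinct minimal elements. A *join* is an instance whose set of openers has two distinct maximal elements.

Every firing sequence, in any net, is an interleaving of an admissible poset without splits. It suffices to keep the order of two events whenever they share a place, or both consume from places demanded by one timer, and to close transitively.

A *max-system* is a finite conjunction of constraints
$$z_v\le\max_{w\in S}z_w+k\qquad(S\neq\emptyset).$$
Atomic constraints are the case $|S|=1$. The real solutions of a max-system, and their projections, are closed under translation and coordinatewise maximum. For such sets, inclusion can be checked one row at a time.

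**Lemma 1.** *Let $X\subseteq\mathbb R^V$ be a nonempty finite union of zones $Z^s$ with DBMs $d^s$, and suppose that $X$ is closed under maximum. A zone $Z$ with DBM $d$ is included in $X$ if and only if, for every $i\in V$, there is an $s$ such that $d_{ij}\le d^s_{ij}$ for all $j\in V$.*

**Proof.** The case $V=\emptyset$ is trivial. Suppose $Z\subseteq X$, and let $L$ exceed all finite entries of the $d^s$. Fix $i$. By (Z3), $Z$ has a point with $x_i-x_j\ge\min(d_{ij},L)$ for all $j$. This point lies in some $Z^s$, so $d^s_{ij}\ge\min(d_{ij},L)$. Since $d^s_{ij}\ge L$ forces $d^s_{ij}=\infty$, we get $d^s_{ij}\ge d_{ij}$ for all $j$.

Conversely, let $x\in Z$. For each $i$, take the corresponding $s$, so that $x_i-x_j\le d^s_{ij}$ for all $j$. By (Z3) and a translation, $Z^s$ has a point $z^i$ with $z^i_i=x_i$ and $z^i\le x$. Then $x=\max_i z^i\in X$. ∎

**Theorem 1.** *Let $E$ be an admissible poset from a class $\beta$ of a net with timers.*

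**(a)** *If $E$ has no split, then $U$ and $U^0$ are projections of max-systems computable in polynomial time. Each of them, when nonempty, is convex if and only if every row of the DBM of its hull equals the same row of the DBM reached by some interleaving.*

**(b)** *If $E$ has no join, then $-U$ is the projection of a max-system computable in polynomial time. The criterion of (a) holds for $U$ with columns in place of rows.*

**(c)** *If $E$ has neither, then $U$ is empty or a zone, and is computable in polynomial time. This is always the case in a safe P-TPN or A-TPN.*

**Proof.** (a) A non-final instance has a least closer $b$. It is therefore current at the down-set $\{e: b\not\le e\}$. A final instance is current at $E$. So there are at most $|C|(|E|+1)$ instances, and they are found by inspecting these $|E|+1$ down-sets.

By (F1), the minimum in (F4) equals $y_b$, so (F4) is atomic. The left inequality of (F3) is a conjunction of atomic constraints. The right inequality of (F3), omitted when $u_c=\infty$, and (F5) have the required form. Thus $\Phi$ and $\Phi^0$ are max-systems, and both unions are closed under maximum.

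A nonempty union is a zone exactly when it includes its hull. Apply Lemma 1 to the hull and to the zones reached by the interleavings. The hull dominates each of their DBMs entrywise, so the inequalities of the lemma are equalities.

(b) A non-initial instance has a greatest opener $a$, and is current at $\{e:e\le a\}$. An initial instance is current at $\emptyset$. This gives the same bound on the number of instances. By (F1), both maxima in (F3) equal $y_a$, so (F3) is atomic. Negate all variables. Atomic constraints stay atomic, and (F4) becomes $-x_\iota\le\max_{B(\iota)}(-y_b)$. Lemma 1 now applies to $-U$, and negation transposes DBMs.

(c) Here $\Phi$ consists of polynomially many atomic constraints, and (Z1) applies. In a P-TPN or an A-TPN, each timer demands a single place, so an instance has at most one opener and at most one closer. ∎

For example, take the net of Proposition 1 with $m=2$. It has a join and no split. The upper bounds on $(x_{12}-x_1,\ x_{12}-x_2)$ are $(1,0)$ after $t_1t_2$ and $(0,1)$ after $t_2t_1$. The hull has $(1,1)$, which neither order attains, so $U$ is not convex. If the interval of $o_{12}$ is changed to $[1,\infty)$, the join remains, but $U$ becomes the zone $|x_1-x_2|\le1$, $x_1\le x_{12}$, $x_2\le x_{12}$. An exact criterion must therefore take the constants into account.

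The hypotheses of Theorem 1 can themselves be checked in polynomial time. Let $e,f$ be incomparable events that close periods of $c$. They are minimal closers of one instance exactly when $c$ is active after some down-set that contains their strict predecessors but neither $e$ nor $f$. Start from those predecessors. While a place holds fewer tokens than $c$ demands, add the next event of its chain, with all predecessors of that event. Each addition is forced. So the down-set exists unless a chain runs out or one of $e,f$ is added. Joins are found symmetrically, by removing events from the largest candidate down-set.

### 2.4 Testing convexity without computing the interleavings

To *analyse* a union will mean to decide whether it is empty and, if it is not, to compute its hull and to decide whether it includes a given zone. Taking the hull as that zone decides convexity. In the convex case, the hull is the merged state class.

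The next lemma is a form of Knuth's extension of Dijkstra's algorithm [13].

**Lemma 2.** *Consider a max-system whose constants are nonnegative, and bounds $g_v\in\mathbb Q\cup\{\infty\}$. The values $\lambda_v=\sup\{z_v: z\text{ is a solution and } z\le g\}$ are computable in polynomial time, and the finite ones are attained.*

**Proof.** Start with $\lambda=g$ and no variable settled. While some unsettled variable has a finite value, settle one of least value. When all variables of the set $S$ of a constraint $z_v\le\max_Sz_w+k$ have become settled, replace $\lambda_v$ by $\min(\lambda_v,\max_S\lambda_w+k)$.

Every solution $z\le g$ satisfies $z\le\lambda$ throughout. Since $k\ge0$, variables are settled in nondecreasing order of value, and a settled value never changes. At the end, the unsettled variables have value $\infty$.

Let $\Theta$ be any real above all finite $\lambda_v$, and put $z_v=\min(\lambda_v,\Theta)$. A constraint whose set $S$ is entirely settled holds because of the update. In any other constraint, the right side is at least $\Theta$. So $z$ is a solution with $z\le g$, and $\Theta$ can be arbitrarily large. ∎

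**Theorem 2.** *Let $E$ be admissible from $\beta$. Let $X$ be $U$ or $U^0$, where $E$ has no split, or let $X$ be $U$, where $E$ has no join. Then $X$ can be analysed:*

**(a)** *in polynomial time, if $E$ is a step;*

**(b)** *in polynomial time, for every $E$, if the net is a safe P-TPN or A-TPN;*

**(c)** *in polynomial time with an oracle for mean-payoff games, in all cases.*

**Proof.** In the case without joins, replace $X$ by $-X$. By Theorem 1, $X\subseteq\mathbb R^V$ is the projection of a max-system $\Sigma$. Let $\Sigma$ have $N$ variables and constants of absolute value at most $\kappa$, and put $L=N\kappa+1$. For $i\in V$, $J\subseteq V$ and integers $r_j$, a *row query* asks whether
$$\Sigma\ \wedge\ \bigwedge_{j\in J}z_i-z_j\ge r_j\tag{2.2}$$
is consistent. We first reduce the analysis to polynomially many row queries.

Emptiness is the case $J=\emptyset$. Suppose $X\neq\emptyset$. Choosing one argument in each maximum, in all possible ways, writes $X$ as a finite union of zones $Z^s$. By (Z2), their finite entries are integers of absolute value less than $L$. By (Z3), the query succeeds exactly when some $s$ has $r_j\le d^s_{ij}$ for all $j\in J$.

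So the entry $(i,j)$ of the hull is found by binary search with $J=\{j\}$, and it is infinite exactly when $r_j=L$ succeeds. By Lemma 1, a zone with DBM $d$ is included in $X$ exactly when, for each $i$, the query with $J=V$ and $r_j=\min(d_{ij},L)$ succeeds. The zones $Z^s$ are never computed.

(a) Compute a point $x^*$ as in (2.1), and give its values to the initial instances. Put $y_e=x_0=0$, and put $x_\iota=l_c$ for each non-initial instance of a timer $c$. In a step, every $\iota(e,c)$ is initial, so this is a solution of $\Phi^0$. Let $h$ be the corresponding solution of $\Sigma$.

Every set $S$ of $\Sigma$ is a singleton or a set of event variables. Hence $h$ takes a single value $h_S$ on $S$. The substitution $z=h+z'$ turns the constant $k$ of a constraint into $k+h_S-h_v$, which is nonnegative because $h$ is a solution. So Lemma 2 applies after this substitution. By translation invariance, (2.2) is consistent exactly when the supremum of $z_i$ is $0$ under the bounds $z_i\le0$ and $z_j\le-r_j$ for $j\in J$.

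(b) The only constraint that is not atomic is (F5). Try each of its $|E|$ arguments and use (Z1).

(c) The max-atom problem [6] asks whether a conjunction of constraints $z\le\max(z',z'')+k$, with integer constants in binary, has an integer solution. By (Z2), this is the same as having a real solution. This problem is polynomial-time equivalent to solving mean-payoff games [16, 2]. Each query (2.2) is an instance of it, once long maxima are broken up with auxiliary variables. ∎

For a step, binary search is not needed. Under the single bound $z_j\le0$, Lemma 2 returns the whole column $j$ of the hull. Convexity is thus decided by $2|V|$ runs of its procedure.

## 3 T-Time Petri Nets

In this section, the untimed net underlying the T-TPN is safe, the marking of $\beta$ is reachable in that net, and all enabled transitions are running. The poset $E$ is a *process*: it consists of the events of an untimed firing sequence, and its order is generated by the pairs (producer of a token, consumer of that token).

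Processes are admissible, since two concurrent events adjacent to one place would allow two tokens in that place. A period is now the lifetime of one token. The *convexity problem* asks whether $U$ is a zone, and in particular nonempty.

Write $p^\circ$ for the set of output transitions of $p$. The net is *free-choice* if any two intersecting presets are equal. It is *asymmetric-choice* if any two intersecting sets $p^\circ,q^\circ$ are comparable under inclusion. Free-choice nets are asymmetric-choice.

Both reductions below use the following gadget. Let $A,B$ be nonempty sets of transitions that occur once in $E$, with $b\not\le a$ for all $a\in A$ and $b\in B$, and let $k\ge0$. A *watcher* is a new transition $w$, outside $E$, with interval $[k,k]$ and no output place. For each $a\in A$, we add an empty place from $a$ to $w$. For each $b\in B$, we add a marked place that is an input of both $b$ and $w$.

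The only instance of $w$ has openers $A$ and closers $B$. The openers and closers of the other instances are unchanged. Once its variable is eliminated, the watcher therefore adds to $\Phi$ exactly the constraint
$$\min_{b\in B}y_b\le\max_{a\in A}y_a+k.\tag{3.1}$$

### 3.1 Interleaving in free-choice and asymmetric-choice T-TPN

**Theorem 3.** *Consider processes of T-TPN whose underlying net is safe.*

**(a)** *In an asymmetric-choice net, no process has a split, so Theorem 1(a) applies. The convexity problem for these nets is equivalent to solving mean-payoff games, under polynomial-time Turing reductions.*

**(b)** *In a free-choice net, $U$ and $U^0$ can be analysed in polynomial time.*

**Proof.** (a) Let $e,f$ close an instance of $t$, by consuming from places $p,q\in Pre(t)$ respectively. Since $t\in p^\circ\cap q^\circ$, we may assume $p^\circ\subseteq q^\circ$. Then $e$ also consumes from $q$, so $e$ and $f$ are comparable. There is thus no split, and Theorem 2(c) gives one reduction.

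For the other, take a max-atom instance. For each variable $z_v$, create a transition $t_v$ with interval $[0,\infty)$ and its own marked input place. For each constraint $z_v\le\max(z_w,z_{w'})+k$, write $k=k^+-k^-$ with $k^+,k^-\ge0$. Create a transition $s$ with interval $[k^-,k^-]$, enabled by $t_v$ through a private place. Add a watcher with $A=\{t_w,t_{w'}\}$, $B=\{s\}$ and constant $k^+$.

No place ever receives a second token, so the net is safe. Each transition has at most one input place that it shares with another transition, so the net is asymmetric-choice.

Let $E$ be the process, from the initial class, formed by all the transitions other than the watchers. The dates $y_{t_v}$ are not constrained by $D$. Each constraint of the instance contributes
$$y_s=y_{t_v}+k^-\qquad\text{and}\qquad y_s\le\max(y_{t_w},y_{t_{w'}})+k^+ .$$
So $\Phi$ is consistent exactly when the instance is. No transition is enabled at the end, so $U$ is a zone exactly when it is nonempty.

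(b) By the proof of Theorem 2, it suffices to answer row queries. Let $A(e)$ be the set of events that produce the tokens consumed by $e$. If $b$ is the least closer of an instance $\iota$ of $t$, then $Pre(b)=Pre(t)$, and $b$ consumes all the tokens of $\iota$. Hence $B(\iota)=\{b\}$ and $A(\iota)=A(b)$.

Call *sources* the initial instances and the events with $A(e)=\emptyset$. The constraints among the sources are atomic. Let $D'$ be their solution set. Eliminate the instances that are neither initial nor final. Apart from $x_0$, each remaining variable $z_v$ that is not a source is subject to
$$\max_{a\in A(v)}y_a+l_v\ \le\ z_v\ \le\ \max_{a\in A(v)}y_a+\bar u_v .\tag{3.2}$$
For a final instance, this is (F3). For an event, $l_v$ is the lower bound of its transition, and $\bar u_v$ is the least upper bound among the transitions with the same preset. If $D'$ is empty or some $\bar u_v<l_v$, the unions are empty, so assume otherwise.

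Let $\Sigma_1$ consist of $D'$ and (3.2). It implies the order constraints of (F1), because $E$ is a process. All other constraints involve $x_0$.

The greatest solution $\lambda$ of $\Sigma_1$ below a finite vector $g$ is found in three passes, in the manner of [15].

1. For each non-source $v$ in reverse causal order, and each $a\in A(v)$, replace $g_a$ by $\min(g_a,g_v-l_v)$.
2. On the sources, take the greatest point of $D'$ below $g$, namely $\lambda_v=\min_{w}(g_w+d'_{vw})$, where $d'$ is the DBM of $D'$.
3. For each non-source $v$ in causal order, put $\lambda_v=\min(g_v,\max_{A(v)}\lambda_a+\bar u_v)$.

Each pass derives valid upper bounds on all solutions below $g$. The result is itself a solution, because $\lambda_a+l_v\le g_a+l_v\le g_v$ and $l_v\le\bar u_v$.

Now take a query (2.2) and translate so that $z_i=0$. (For emptiness, any variable can serve as $z_i$.) By (Z2), if the query is consistent, it has an integer solution with coordinates in $[-\Lambda,\Lambda]$, for a known $\Lambda$ of polynomial bit size.

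For an integer $n\in[-\Lambda,\Lambda]$, let $\lambda(n)$ be the greatest solution of $\Sigma_1$ under these upper bounds: every variable is at most $\Lambda$, every $y_e$ is at most $n$, and $z_i\le0$ and $z_j\le-r_j$ hold for the variables other than $x_0$. Extend $\lambda(n)$ by $x_0=n$.

Once $x_0=n$ is fixed, the remaining constraints are preserved when the other variables increase. So there is a solution with $x_0=n$, $z_i=0$ and all coordinates at most $\Lambda$ exactly when both of the following hold.

- (i) Every final instance has $\lambda_\iota(n)\ge n$. For $U^0$, moreover, $\max_e\lambda_e(n)\ge n$, and $n$ satisfies those of the bounds $z_i\le0$, $z_j\le-r_j$ that concern $x_0$.
- (ii) $\lambda_i(n)\ge0$.

The vector $\lambda(n)$ is nondecreasing in $n$, and translation gives $\lambda(n-1)\ge\lambda(n)-1$. Thus (i) is inherited by smaller $n$, and (ii) by larger $n$. Find by binary search the largest $n$ that satisfies (i). The query succeeds exactly when this $n$ exists and satisfies (ii). ∎

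### 3.2 Interleaving in general T-TPN

The last theorem shows that the hypothesis "no split or no join" cannot be dropped from Theorem 2(a), unless P = NP.

**Theorem 4.** *The convexity problem for processes of T-TPN whose underlying net is safe is $\Pi_2^p$-complete. Hardness holds for steps from the initial class, with all interval bounds in $\{0,1,2\}$.*

**Proof.** *Membership.* Given $\omega$, the DBM of $succ(\beta,\omega)$ is computable in polynomial time. So "$U\ne\emptyset$" and "$x\in U$" are in NP. Membership of $x$ in the hull $H$ is also in NP: guess one interleaving for each entry of the DBM.

The set $H\setminus U$ is a finite union of sets defined by strict and non-strict difference constraints, with integer constants of polynomial bit size. In a consistent system of this kind on $N$ variables, replacing each "$<k$" by "$\le k-1/N$" creates no negative simple cycle. So $H\setminus U$, if nonempty, has a rational point of polynomial size.

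Thus $U$ is a zone exactly when it is nonempty and every such point lies outside $H$ or inside $U$. This is a $\Pi_2^p$ condition.

*Hardness.* Deciding whether $\forall\mathcal X\,\exists\mathcal Y\,\varphi$ is true, with $\varphi$ in conjunctive normal form, is $\Pi_2^p$-complete [18]. Add two new variables $s,s'$ to $\mathcal X$, and add both as positive literals to every clause. This does not change the truth value.

The step consists of the following transitions, each with its own marked input place:

- $a$, with interval $[0,0]$, and $b$, with interval $[0,2]$;
- $v^+$ and $v^-$ for each $v\in\mathcal X\cup\mathcal Y$, with interval $[0,2]$, standing for the two literals of $v$;
- $q_v$ for each $v\in\mathcal X$, with interval $[0,2]$.

Add watchers for the following constraints, all of the form (3.1):
$$\min(y_{v^+},y_{v^-})\le y_a\qquad(v\in\mathcal X\cup\mathcal Y),\tag{3.3}$$
$$y_{v^+}\le y_{q_v},\qquad y_{q_v}\le y_{v^+}+1\qquad(v\in\mathcal X),\tag{3.4}$$
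$$y_b\le\max_{\ell\in\Gamma}y_\ell+1\qquad(\Gamma\text{ a clause}).\tag{3.5}$$
Finally, let each of $a$, $b$ and the $q_v$ enable, through a private place, an *observer* transition with interval $[2,2]$.

The net is safe. The listed transitions share no place with one another, and each can fire first at date $0$. So they form a step. After it, only the observers are enabled, and their expiry dates are the observed firing dates plus $2$.

Normalise $y_a=0$, so that all firing dates lie in $[0,2]$. The constraints on $x_0$ hold with $x_0=2$. Up to translation, $U$ is therefore the set of vectors $(y_a,y_b,(y_{q_v})_v)$ that extend to a solution of (3.3)–(3.5) with dates in $[0,2]$. It is included in the zone $Z$ given by $0\le y_b-y_a\le2$ and $0\le y_{q_v}-y_a\le2$.

A point of $Z$ defines an assignment of $\mathcal X$, in which $v$ is true when $y_{q_v}\ge1$. If this assignment extends to a model of $\varphi$, the point lies in $U$. Indeed, give date $1$ to the true literals and date $0$ to the false ones. Then (3.3)–(3.5) hold. In particular, $U=Z$ if the quantified formula is true.

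Suppose it is false, and let $\xi$ be an assignment of $\mathcal X$ that does not extend to a model. It makes $s$ and $s'$ false. Let $z(\xi)$ be the point with $y_a=0$, $y_b=2$, and $y_{q_v}$ equal to $2$ or $0$ according as $v$ is true or false.

Assume $z(\xi)\in U$, take an extension, and declare each variable $v$ true when $y_{v^+}>0$. By (3.4), this agrees with $\xi$. By (3.5), each clause has a literal with date at least $1$, and by (3.3) that literal is true. This gives a model extending $\xi$, a contradiction. So $z(\xi)\notin U$.

Let $\xi_1$ and $\xi_2$ be obtained from $\xi$ by making $s$, respectively $s'$, true. Both extend to models, so $z(\xi_1)$ and $z(\xi_2)$ lie in $U$. Their coordinatewise minimum is $z(\xi)$. By (Z1), $U$ is not a zone. ∎

## 4 Conclusion

The convexity found in [8] for P-TPN and A-TPN combines two closure properties. For an admissible poset, the absence of splits makes the union closed under maximum, and the absence of joins makes its contraction closed under minimum. Either hypothesis alone gives a description of polynomial size and a necessary and sufficient condition for convexity, decided in polynomial time for steps. When both patterns are present, the question is $\Pi_2^p$-complete already for steps of safe T-TPN.

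For posets other than steps, Theorem 2(c) transfers any bound for mean-payoff games. The preprint [17] gives a deterministic quasipolynomial algorithm for these games, and the preprint [19] announces strongly polynomial bounds. No proof above depends on them. A polynomial algorithm for the games would make the test polynomial for every admissible poset without splits, and in particular for every process of a T-TPN whose underlying net is safe and asymmetric-choice.

This paper does not treat sequences in which tokens or arcs die, the multiple-server semantics, or unordered firings that share a place of an unsafe net. It would also be useful to compare two non-convex unions efficiently, so that they could serve directly as nodes of a reachability graph.

## References

[1] X. Allamigeon, U. Fahrenberg, S. Gaubert, R. D. Katz, A. Legay. Tropical Fourier–Motzkin elimination, with an application to real-time verification. arXiv:1308.2122, 2013.

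[2] A. Atserias, E. Maneva. Mean-payoff games and propositional proofs. *Information and Computation* 209, 2011.

[3] T. Aura, J. Lilius. A causal semantics for time Petri nets. *Theoretical Computer Science* 243, 409–447, 2000.

[4] R. Ben Salah, M. Bozga, O. Maler. On interleaving in timed automata. *CONCUR*, 2006.

[5] B. Berthomieu, M. Diaz. Modeling and verification of time dependent systems using time Petri nets. *IEEE Transactions on Software Engineering* 17(3), 1991.

[6] M. Bezem, R. Nieuwenhuis, E. Rodríguez-Carbonell. The max-atom problem and its relevance. *LPAR*, 2008.

[7] H. Boucheneb, K. Barkaoui. Covering steps graphs of time Petri nets. *INFINITY 2008*, ENTCS 239, 155–165, 2009.

[8] H. Boucheneb, K. Barkaoui. On interleaving in {P,A}-Time Petri nets with strong semantics. *INFINITY 2010*, EPTCS 39, 17–31. arXiv:1011.0218.

[9] H. Boucheneb, K. Barkaoui. Reducing interleaving semantics redundancy in reachability analysis of time Petri nets. *ACM Transactions on Embedded Computing Systems* 12(1), 2013.

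[10] H. Boucheneb, K. Barkaoui. Delay-dependent partial order reduction technique for real time systems. *Real-Time Systems* 54(2), 278–306, 2018.

[11] H. Boucheneb, H. Rakkay. A more efficient time Petri net state space abstraction preserving linear properties. *ACSD*, 2007.

[12] R. Govind, F. Herbreteau, B. Srivathsan, I. Walukiewicz. Revisiting local time semantics for networks of timed automata. *CONCUR*, 2019. arXiv:1907.02296.

[13] D. E. Knuth. A generalization of Dijkstra's algorithm. *Information Processing Letters* 6(1), 1977.

[14] Q. Lu, M. Madsen, M. Milata, S. Ravn, U. Fahrenberg, K. G. Larsen. Reachability analysis for timed automata using max-plus algebra. *Journal of Logic and Algebraic Programming* 81(3), 2012.

[15] K. L. McMillan, D. L. Dill. Algorithms for interface timing verification. *ICCD*, 1992.

[16] R. H. Möhring, M. Skutella, F. Stork. Scheduling with AND/OR precedence constraints. *SIAM Journal on Computing* 33(2), 2004.

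[17] OpenAI. Deterministic quasipolynomial-time mean-payoff games. Preprint, github.com/openai/math, September 2026.

[18] C. Wrathall. Complete sets and the polynomial-time hierarchy. *Theoretical Computer Science* 3, 1976.

[19] *Explicit strongly polynomial bounds for mean-payoff and parity games.* Preprint, arXiv:2612.09645, December 2026.
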